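# The Task Relaxation of the Paired Assignment Problem Can Have Quadratic Chvátal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the paired assignment problem a task is completed when two agents are assigned to it. Melkonian's linear relaxation of the problem is half-integral, and by a theorem of Edmonds and Johnson one round of Chvátal-Gomory cuts makes it exact. We show that its projection onto the $n$ task variables can require $\Omega(n^2)$ rounds. By a theorem of Del Pia, this is the largest possible order for a polytope in the unit cube. In our instances every agent can perform at most two tasks and every task has at most three qualified agents. The bound survives the addition of all valid inequalities with integer coefficients of absolute value at most $2^{cn}$, for a constant $c>0$. We give two families of instances. One has bounded bandwidth, and the other is constructed in deterministic polynomial time.

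**Keywords:** Matching Problems, Matroid Parity, Half-Integral Polytopes, Cutting Planes, Chvátal Rank

## 1. Introduction

### 1.1. Problem Definition

An instance of the paired assignment problem [1] is a bipartite graph $G$ on a set $\mathcal P$ of agents and a set $\mathcal J$ of tasks. An edge $pj$ means that $p$ is qualified for $j$. A set of tasks is *completable* if its members can be given pairwise disjoint pairs of qualified agents. Let $Q=Q(G)$ be the convex hull of the incidence vectors of completable sets.

The relaxation (LP) of [1] has a variable $x_{pj}$ for each edge and a variable $y_j$ for each task:

$$\sum_j x_{pj}\le 1\quad (p\in\mathcal P),\qquad \sum_p x_{pj}\ge 2y_j\quad (j\in\mathcal J),\qquad 0\le x,y\le 1. \tag{1}$$

We call its projection onto the $y$-variables the **task relaxation** $R=R(G)$. If $N(S)$ is the set of agents qualified for some task of $S$, the max-flow min-cut theorem gives

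$$R=\Big\{y\in[0,1]^{\mathcal J}:\ 2\sum_{j\in S}y_j\le |N(S)|\ \text{ for all } S\subseteq\mathcal J\Big\}. \tag{2}$$

By Hall's theorem the integer hull of $R$ is $Q$. The vertices of (LP) are half-integral [1, Theorem 1], and hence so are those of $R$. We also use the projection $R^+=R^+(G)$ obtained after adding the constraints $x_{pj}\le y_j$ to (LP). Thus $Q\subseteq R^+\subseteq R$.

The *Chvátal closure* [2] of a rational polytope $K$ is

$$K'=\Big\{y:\ h\cdot y\le\big\lfloor \max_{z\in K}h\cdot z\big\rfloor\ \text{ for all integer vectors } h\Big\}.$$

Put $K^{(0)}=K$ and $K^{(t+1)}=(K^{(t)})'$. The *rank* of $K$ is the least $t$ for which $K^{(t)}$ is the integer hull of $K$. We ask how large the ranks of $R$ and $R^+$ can be.

### 1.2. Applications

One direction proposed in [1] is to put weights on the nodes. Suppose the tasks are projects or facilities, each with a profit. The objective then involves only $y$, so it is natural to eliminate $x$ and work with (2), as Benders decomposition does. Half-integrality suggests that a few rounds of cuts should make (2) exact for all profits. Our result shows that half-integrality gives no such guarantee.

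The completable sets are also the feasible solutions of a matroid parity problem. The matroid is the transversal matroid on two copies of each task. Our bound therefore applies to matroid parity relaxations written with one variable per pair, already for transversal matroids.

### 1.3. Literature Review

The weighted problem is solvable in polynomial time by reduction to nonbipartite matching ([3] [4]). Its polyhedral structure in the variables $(x,y)$ is also known. Edmonds and Johnson ([5], [6, Chapter 36]) proved that a system with integer right-hand sides and integer variable bounds has rank at most one if its matrix is integral and the absolute values in each column sum to at most two. This applies to (1), so (LP) has rank at most one.

There are earlier signs that such simplicity can be lost. The dominant of the perfect matching polytope has facets with unbounded coefficients [7]. Cuts can be stronger in an extended formulation than in its projection [8]. For more general matroids, relaxations of matroid parity can need linearly many Sherali-Adams rounds [9].

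Chvátal, Cook and Hartmann [10] proved rank lower bounds for several combinatorial relaxations, each at most linear in the dimension. Eisenbrand and Schulz [11] showed that polytopes in $[0,1]^n$ have rank $O(n^2\log n)$, and Del Pia [12] recently improved this to $O(n^2)$.

The closest earlier work is by Rothvoß and Sanità [13], who proved that rank $\Omega(n^2)$ occurs in the cube. Their polytope is the convex hull of one fractional point and the 0/1 solutions of a knapsack inequality, whose exponentially large coefficients come from a probabilistic argument. We use their method of following a point along a segment toward the integer hull, and our Lemma 1 is a version of it. The new work is to obtain the required arithmetic structure from a matching problem of linear size. We know of no published superlinear rank bound for the natural relaxations of matching or matroid parity problems.

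### 1.4. Our Results

A graph has *bandwidth* at most $b$ if its nodes can be ordered so that adjacent nodes are at most $b$ places apart.

**Theorem 1** *There are constants $c>0$ and $b$ such that, for every sufficiently large $n$, some instance $G$ with at most $n$ tasks has the following properties.*

1. *Every agent is qualified for at most two tasks, and every task has at most three qualified agents.*
2. *Let $R^\sharp$ be obtained from $R^+$ by adding all inequalities valid for $Q$ whose coefficients are integers of absolute value at most $2^{cn}$. Every rational polytope $K$ with $R^\sharp\subseteq K\subseteq R$ has rank at least $cn^2$. In particular, this holds for $R$ and $R^+$.*

*In addition, either one of the following can be required:*

- *(a) $G$ has bandwidth at most $b$;*
- *(b) $G$ is produced by a deterministic algorithm in time polynomial in $n$.*

Properties (a) and (b) are achieved by different families.

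Together with [12], the theorem shows that the largest rank of a task relaxation with at most $n$ tasks is $\Theta(n^2)$. In our instances (LP) has at most $4n$ variables. So projecting out linearly many variables can raise the rank from one to the largest possible order.

For $R^+$, neither degree bound can be lowered. If every task has at most two qualified agents, then, apart from coordinates fixed at zero, $R^+$ is the fractional matching polytope of a multigraph on the agents. It has rank at most one. If every agent is qualified for at most one task, then $R^+$ is a face of the cube.

### 1.5. Outline of Paper

Section 2 gives a criterion for large rank and shows that it survives a reduction of the degrees. Section 3 turns a system of additions into an instance, which meets the criterion if the system is robust against small errors. Section 4 constructs robust systems of linear size and proves Theorem 1. Section 5 lists open questions.

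## 2. A Criterion for Large Rank

Rounding moves a supporting hyperplane by less than one unit of its integer normal. Cuts therefore advance slowly along a segment if every useful integer normal changes quickly along it.

**Definition 1** Let $y^*\in Q$ and $\hat y\in R^+$. Put $d=\hat y-y^*$ and $y(\varepsilon)=y^*+\varepsilon d$. For $k,\gamma>0$, the pair $(y^*,\hat y)$ is **$(k,\gamma)$-resistant** if

- (R1) $y(\varepsilon)\notin Q$ for $0<\varepsilon\le1$;
- (R2) whenever $2^{-k/2}\le\varepsilon\le 2^{-k/4}$ and an integer vector $h$ satisfies $h\cdot y(\varepsilon)>\max_{y\in Q}h\cdot y$, we have $\varepsilon\, h\cdot d>\gamma$.

**Lemma 1** *Suppose an instance with at most $n$ tasks has a $(k,\gamma)$-resistant pair. Let $\varepsilon_0=2^{-k/4}$.*

1. *The point $y(\varepsilon_0)$ lies in $R^+$. It satisfies every inequality valid for $Q$ whose coefficients are integers of absolute value at most $\gamma2^{k/4}/n$.*
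2. *If a rational polytope $K$ contains $Q$ and $y(\varepsilon_0)$, then $K^{(t)}\ne Q$ for all $t\le\gamma k/6$.*

**Proof:** The point lies in $R^+$ by convexity. The entries of $d$ lie in $[-1,1]$, so any $h$ with the stated coefficient bound has $\varepsilon_0\,h\cdot d\le\gamma$. Part 1 now follows from (R2).

For part 2, put $\varepsilon_t=\varepsilon_0(1+1/\gamma)^{-t}$. If $t\le\gamma k/6$, then

$$\varepsilon_t\ge2^{-k/4}e^{-k/6}\ge2^{-k/2}.$$

We show by induction that $y(\varepsilon_t)\in K^{(t)}$ for these $t$. By (R1) this suffices.

Let $t\ge1$, let $h$ be an integer vector, and let $\beta$ be the maximum of $h\cdot y$ over $K^{(t-1)}$. We need $h\cdot y(\varepsilon_t)\le\lfloor\beta\rfloor$.

*Case 1:* $h\cdot y(\varepsilon_t)\le\max_{y\in Q}h\cdot y$. This maximum is an integer, and it is at most $\beta$ because $Q\subseteq K^{(t-1)}$. Hence it is at most $\lfloor\beta\rfloor$.

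*Case 2:* $h\cdot y(\varepsilon_t)>\max_{y\in Q}h\cdot y$. Since $\varepsilon_{t-1}-\varepsilon_t=\varepsilon_t/\gamma$, condition (R2) and the inductive hypothesis give

$$h\cdot y(\varepsilon_t)=h\cdot y(\varepsilon_{t-1})-\frac{\varepsilon_t\,h\cdot d}{\gamma}<\beta-1<\lfloor\beta\rfloor.\qquad\square$$

The next lemma lets us ignore the degrees of the agents in the main construction.

**Lemma 2** *Suppose an instance has $n$ tasks, at most three qualified agents per task, and a $(k,\gamma)$-resistant pair. It can be converted in polynomial time into an instance with at most $4n$ tasks that keeps the last two properties and has at most two tasks per agent.*

**Proof:** Let agent $g$ be qualified for $j_1,\dots,j_l$, where $l\ge3$. Add a task $z$, and replace $g$ by three agents $g_1,g_2,g_3$ qualified for

$$\{j_1,z\},\qquad\{j_2,z\},\qquad\{j_3,\dots,j_l,z\},$$

respectively. Call the result $\tilde G$. Every task still has at most three qualified agents.

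Completing $z$ takes two of the new agents and leaves any chosen one free. Hence $S$ is completable in $G$ if and only if $S\cup\{z\}$ is completable in $\tilde G$. So the face $y_z=1$ of $Q(\tilde G)$ equals $Q(G)\times\{1\}$.

Take a fractional assignment witnessing $\hat y\in R^+(G)$. Let each $g_i$ take over the values of $g$ on its old tasks and give the rest of its capacity to $z$. Then $z$ receives at least two units, so $(\hat y,1)\in R^+(\tilde G)$.

Consider the pair $((y^*,1),(\hat y,1))$. It satisfies (R1) by the description of the face. If $(h,h_z)$ separates $(y(\varepsilon),1)$ from $Q(\tilde G)$, then $h$ separates $y(\varepsilon)$ from $Q(G)$. Since $(h,h_z)\cdot(d,0)=h\cdot d$, condition (R2) also holds.

Each such step lowers $\sum_{g\in\mathcal P}\max(\deg g-2,0)$ by one. The sum is initially at most $3n$, so at most $3n$ steps are needed. $\square$

## 3. Encoding Additions by Reassignments

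### 3.1. Addition Systems

**Definition 2** An **addition system** consists of finitely many variables $u_v$, a distinguished variable $u_0$ called the **root**, and a list of equations. Each equation says that one variable is the sum of one, two or three variables. Summands and equations may be repeated. The **degree** of the system is the largest number of equations containing one variable.

Given values of the variables, the **error** of an equation is its left side minus its right side. The **total error** is the sum of the absolute values of the errors.

For example, take a chain of $L$ doublings and let the last variable be the root. In an exact integer solution the root is a multiple of $2^L$. But the vectors $(0,\dots,0,1,2,4,\dots)$ have total error one, and their roots run through all smaller powers of two. We need systems in which a few errors cannot produce such intermediate values.

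**Definition 3** An addition system is **$k$-robust** if

- it has a solution in positive real numbers;
- every integer vector with total error at most $k$ has $|u_0|\le k$ or $|u_0|>2^k$.

We first put the system in a normal form, using a new variable $z$ in each of the following operations.

- Replace $u_c=u_a$ by $z=u_a+u_a$ and $z=u_c+u_c$.
- Replace $u_c=u_a+u_b+u_f$ by $z=u_a+u_b$ and $u_c=z+u_f$.
- Append the **root equation** $z=u_0+u_0$.

Positive solutions extend to the new variables. The absolute error of a replaced equation is at most the sum of the absolute errors of its two replacements. Thus robustness is preserved, and the size and degree grow by at most a constant factor. We call the resulting system *normal*.

### 3.2. The Instance of a System

Fix a normal system with a positive solution $w$. For each variable $v$, create two agents $g_v,g'_v$ and a task $S_v$. For each equation $e$, say $u_c=u_a+u_b$, create four agents $p_e,q_e,r_e,s_e$ and four tasks $A_e,B_e,C_e,D_e$. The table gives the qualified agents, together with weights used in the analysis.

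| Task | Qualified agents | Weight |
|---|---|---|
| $S_v$ | $g_v,\ g'_v$ | $w_v$ |
| $A_e$ | $p_e,\ q_e,\ g_a$ | $w_a$ |
| $B_e$ | $r_e,\ s_e,\ g_b$ | $w_b$ |
| $C_e$ | $p_e,\ r_e,\ g_c$ | $w_c$ |
| $D_e$ | $q_e,\ r_e$ | $w_c$ |

The set of all tasks $S_v$ and $D_e$ is completable. Let $y^0$ be its incidence vector.

**Lemma 3** *The point $y^0$ has maximum weight in $Q$.*

**Proof:** Give each agent $g_v$ the price $w_v$. For an equation $e$ as above, give $r_e$ the price $w_b$. All other agents have price zero. Let a pair of agents cost the sum of its two prices, plus a surcharge $w_a$ if it lies within $\{p_e,q_e,r_e\}$.

Every qualified pair costs at least the weight of its task. For a pair containing an agent $g_v$, this is immediate from the table. The other pairs are $p_eq_e$ for $A_e$, $r_es_e$ for $B_e$, $p_er_e$ for $C_e$, and $q_er_e$ for $D_e$. They cost $w_a$, $w_b$, $w_a+w_b$ and $w_a+w_b$, and $w_a+w_b=w_c$.

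A family of disjoint pairs pays each price at most once. It also pays each surcharge at most once, because a triple cannot contain two disjoint pairs. Its cost is therefore at most $\sum_vw_v+\sum_e(w_a+w_b)$, which is the weight of $y^0$. $\square$

Identify each task with its unit vector. Every equation $e$ allows five reassignments of $y^0$, which we call **moves**.

| Move | Agents of the newly completed tasks |
|---|---|
| $m_{e1}=A_e-S_a$ | $p_e,g_a$ |
| $m_{e2}=B_e-S_b$ | $s_e,g_b$ |
| $m_{e3}=C_e-S_c$ | $p_e,g_c$ |
| $m_{e4}=C_e-D_e$ | $p_e,r_e$ |
| $m_{e5}=A_e+B_e-D_e$ | $p_e,q_e$ and $r_e,s_e$ |

Every move has weight zero. The five moves encode their equation through the identity

$$S_c-S_a-S_b=m_{e1}+m_{e2}-m_{e3}+m_{e4}-m_{e5}. \tag{3}$$

**Theorem 2** *Fix $\Delta$, and let $k$ be sufficiently large in terms of $\Delta$. The instance of a normal $k$-robust system of degree at most $\Delta$ has a $(k,\gamma)$-resistant pair with $\gamma=k/(30\Delta)$.*

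**Proof:** Color the equations with $3\Delta$ colors so that equations sharing a variable get different colors. Group the moves $m_{ei}$ by the color of $e$ and the index $i$. This gives $\kappa=15\Delta$ classes, some possibly empty, and $\gamma=k/(2\kappa)$.

Moves in one class involve disjoint sets of tasks and agents. Hence any subset of a class can be applied to $y^0$ simultaneously.

*The pair.* Define

$$y^*=y^0+\frac1{2\kappa}\sum_m m,$$

where the sum is over all moves. This is the expected result of choosing a uniformly random class and applying each of its moves with probability $1/2$. So $y^*\in Q$, and $y^*$ has the same weight as $y^0$.

Let $o$ be the root equation, and define

$$\hat y=y^0+\tfrac12(A_o+C_o-D_o)=y^0+\tfrac12(S_0+m_{o1}+m_{o4}). \tag{4}$$

At $\hat y$ the tasks $A_o,C_o,D_o$ have value $1/2$. Serve them by the pairs $p_oq_o$, $p_or_o$, $q_or_o$, with $x=1/2$ on all six edges. Serve the other tasks as in $y^0$. This shows that $\hat y\in R^+$. The weight of $\hat y$ exceeds that of $y^*$ by $w_0/2>0$, so Lemma 3 gives (R1).

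*Three estimates.* For an integer vector $h$, put

$$E=\sum_m|h\cdot m|,\qquad u_v=h\cdot S_v.$$

First, (3) shows that the integer vector $u$ has total error at most $E$.

Second, in each class apply exactly the moves with $h\cdot m>0$, and average over the classes. This gives

$$\max_{y\in Q}h\cdot y-h\cdot y^*\ \ge\ \frac1\kappa\sum_m\max(h\cdot m,0)-\frac1{2\kappa}\sum_mh\cdot m\ =\ \frac E{2\kappa}. \tag{5}$$

Third, by (4) we have $2d-S_0=m_{o1}+m_{o4}-\kappa^{-1}\sum_mm$. Each move has a coefficient in $[-1,1]$ here, so

$$|2\,h\cdot d-u_0|\le E. \tag{6}$$

*Condition (R2).* Let $2^{-k/2}\le\varepsilon\le2^{-k/4}$, and let $h\cdot y(\varepsilon)>\max_{y\in Q}h\cdot y$. Suppose for a contradiction that $\varepsilon\,h\cdot d\le\gamma$. By (5),

$$0\le\frac E{2\kappa}<\varepsilon\,h\cdot d\le\frac k{2\kappa}. \tag{7}$$

Thus $u$ has total error less than $k$. By (6) and (7), for large $k$,

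$$|u_0|\le k2^{k/2}+k\le2^k.$$

Robustness now gives $|u_0|\le k$, and then (6) gives $h\cdot d\le k$. Substituting this into (7), we get $E<2\kappa k2^{-k/4}<1$ for large $k$. Since $E$ is an integer, $E=0$.

So $u$ is an exact integer solution. By (6) and (7), its root satisfies $0<u_0=2\,h\cdot d$, and we know that $u_0\le k$. Some integer multiple of $u$ is then an exact solution whose root lies in $(k,2k]$. This contradicts robustness. $\square$

## 4. Robust Systems of Linear Size

We give two constructions of $k$-robust systems with bounded degree and $O(k)$ variables and equations. Both use the following count.

**Lemma 4** *At most $2^{6k+D/20}$ vectors $\sigma\in\mathbb Z^D$ satisfy $\|\sigma\|_1\le k$.*

**Proof:** We have $\sum_{\sigma\in\mathbb Z^D}64^{-\|\sigma\|_1}=(65/63)^D\le2^{D/20}$. Each vector being counted contributes at least $2^{-6k}$ to this sum. $\square$

### 4.1. A System of Bounded Bandwidth

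Let $L=20k$ and $I\subseteq\{1,\dots,L\}$. The system $\Sigma_I$ has root $a_0$ and the following $4L+2$ equations:

$$
\begin{aligned}
a_i&=3a_{i-1} &&(1\le i\le L),\\
c_0&=a_0,\\
c_i&=c_{i-1}+a_i &&(i\in I),\\
c_i&=c_{i-1} &&(1\le i\le L,\ i\notin I),\\
b_i&=3b_{i-1} &&(1\le i\le 2L),\\
b_{2L}&=c_L.
\end{aligned}
$$

Its degree is at most three. We choose $I$ by a counting argument in the style of the Gilbert-Varshamov bound for codes.

**Lemma 5** *For every positive integer $k$, the system $\Sigma_I$ is $k$-robust for all but at most a $2^{-7k}$ fraction of the sets $I$.*

**Proof:** Setting $a_0=1$ determines a positive real solution. Suppose $\Sigma_I$ is not robust. After a change of sign if necessary, there is an integer vector with total error at most $k$ and $k<a_0\le2^k$. Let $\sigma\in\mathbb Z^{4L+2}$ be its vector of errors. We index the equation for $c_i$ by $i$, whether or not $i\in I$. We claim that the triple $(a_0,b_0,\sigma)$ determines $I$.

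The triple determines $a_1,\dots,a_L$. For $i\ge1$ we have $|a_i-3^ia_0|\le3^{i-1}k<3^{i-1}a_0$, and so

$$\sum_{j<i}a_j<\frac43\cdot\frac{3^i}2\,a_0=\frac23\,3^ia_0<a_i.$$

Therefore different subsets of $a_1,\dots,a_L$ have different sums.

Eliminating $c_0,\dots,c_L$ and $b_1,\dots,b_{2L}$ gives

$$3^{2L}b_0=a_0+\sum_{i\in I}a_i+\phi(\sigma). \tag{8}$$

Here $\phi$ is a linear form that does not depend on $I$, with coefficients of absolute value at most $3^{2L-1}$. So the triple determines $\sum_{i\in I}a_i$, and hence $I$. This proves the claim.

Since $a_0+\dots+a_L<2\cdot3^La_0$, equation (8) also gives

$$|b_0|\le2^{k+1}3^{-L}+k/3\le k.$$

By Lemma 4, the number of possible triples is at most

$$2^k(2k+1)\,2^{6k+(4L+2)/20}\le2^{13k}.$$

There are $2^{20k}$ sets $I$. $\square$

### 4.2. A System Constructed in Polynomial Time

The second system tests whether the root is divisible by many small primes. Each test has $O(\log k)$ equations, and failing it costs $\Omega(\log k)$ errors.

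The design borrows from coding theory. It combines a Chinese remainder code [14] with inner maps $r\mapsto(r,\alpha r)$, as in Justesen's codes [15]. Copies of a variable are tied together by an expander, as in [16].

We use the standard fact that, for each $N$, one can construct in polynomial time a multigraph with the following properties (see [17], and repeat edges if necessary):

- it has at least $N$ and at most $O(N)$ vertices, and its degrees are bounded by an absolute constant;
- every set $X$ of at most half the vertices has at least $|X|$ edges to its complement.

**Lemma 6** *For all sufficiently large $k$, a $k$-robust system with bounded degree and $O(k)$ variables and equations can be constructed deterministically in time polynomial in $k$.*

**Proof:** Put $\mu=\lceil\log_2k\rceil$, $\lambda=20\mu$ and $\nu=\lceil2k/\mu\rceil$. The system is built from two kinds of parts.

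*Banks.* A bank has a variable for each vertex of an expander as above, and an equation $u_v=u_{v'}$ for each edge $vv'$. Given integer values, let the *value* $M$ of the bank be an integer median of them. Then

$$\sum_v|u_v-M|\le\sum_{vv'}|u_v-u_{v'}|. \tag{9}$$

To see this, apply the expansion property to $\{v:u_v>\theta\}$ for each integer $\theta\ge M$, and to $\{v:u_v\le\theta\}$ for each integer $\theta<M$. Adding these inequalities gives (9).

*Multipliers.* Let $\alpha=\sum_{j=0}^\lambda\alpha_j2^j$ be written in binary, with $\alpha_\lambda=1$. An $\alpha$-multiplier on distinct input variables $z_0,\dots,z_\lambda$ has new variables $t_0,\dots,t_\lambda$ and the equations

$$t_\lambda=z_\lambda,\qquad t_j=2t_{j+1}+\alpha_jz_j\quad(0\le j<\lambda).$$

Its output is $t_0$. If the errors of these equations are $e_j$, then for every $M$,

$$t_0=\alpha M+\sum_{j=0}^\lambda2^j\big(e_j+\alpha_j(z_j-M)\big). \tag{10}$$

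*Choice of constants.* Let

$$\Lambda=\Big\{\sum_{j=0}^\lambda\sigma_j2^j:\ \sigma\in\mathbb Z^{\lambda+1},\ \|\sigma\|_1\le\mu\Big\}.$$

Lemma 4 gives $|\Lambda|\le2^{8\mu}$. Choose $\nu$ distinct primes between $2^\lambda$ and $2^{\lambda+1}$. For large $k$ they exist by the prime number theorem. For each chosen prime $\pi$, choose an integer $\alpha_\pi\in[2^\lambda,2^{\lambda+1})$ such that

$$\alpha_\pi\omega_1\not\equiv\omega_2\pmod\pi\quad\text{for all }\omega_1,\omega_2\in\Lambda\text{ with }\pi\nmid\omega_1. \tag{11}$$

The $2^{20\mu}$ candidates are distinct modulo $\pi$. Each of the at most $2^{16\mu}$ pairs excludes at most one candidate, so $\alpha_\pi$ exists. Since $2^\lambda\le(2k)^{20}$, exhaustive search finds all these numbers in polynomial time.

*The system.* Take a main bank with at least $\nu(\lambda+2)$ variables, and let any one of them be the root. For each chosen prime $\pi$, reserve $\lambda+2$ variables $z,z_0,\dots,z_\lambda$ of the main bank, using disjoint sets for different primes. The *block* of $\pi$ consists of

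- two new banks, each with at least $\lambda+1$ variables and each supplying the inputs of its own $\pi$-multiplier;
- an $\alpha_\pi$-multiplier on $z_0,\dots,z_\lambda$;
- an equation setting the output of the first $\pi$-multiplier equal to $z$;
- an equation setting the output of the second $\pi$-multiplier equal to that of the $\alpha_\pi$-multiplier.

The system has bounded degree and size $O(\nu\lambda)=O(k)$. For a positive solution, set the main bank to $1$ and the two banks of block $\pi$ to $1/\pi$ and $\alpha_\pi/\pi$.

*Robustness.* Take an integer vector with total error at most $k$, and let $M$ be the value of the main bank. Define the *cost* of a block as the total error of its equations plus the sum of $|u_v-M|$ over its reserved variables. By (9), the costs of all blocks add up to at most $k$. Hence at least $k/\mu$ blocks have cost at most $\mu$.

Consider such a block, and let $M_1,M_2$ be the values of its two banks. Apply (9) to these banks and (10) to the three multipliers. The last two equations of the block then give

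$$M=\pi M_1+\omega_1,\qquad \alpha_\pi M=\pi M_2+\omega_2.$$

Each $\omega_i$ is an integer combination of $1,2,\dots,2^\lambda$, and the absolute values of its coefficients sum to at most the cost of the block. So $\omega_1,\omega_2\in\Lambda$ and $\alpha_\pi\omega_1\equiv\omega_2\pmod\pi$. By (11), $\pi$ divides $\omega_1$, and hence $M$.

Thus $M$ is divisible by at least $k/\mu$ distinct primes, each larger than $2^{20\mu}$. So $M=0$ or $|M|>2^{20k}$. By (9), the root is within $k$ of $M$. Its absolute value is therefore at most $k$ or greater than $2^k$. $\square$

### 4.3. Proof of Theorem 1

Take a $k$-robust system from Lemma 5 or Lemma 6, and make it normal. Its degree is at most an absolute constant $\Delta$. Build the instance of Section 3.2, and apply Theorem 2 and then Lemma 2. The resulting instance $G$ satisfies the degree bounds and has at most $Ck$ tasks, for an absolute constant $C$. It has a $(k,\gamma)$-resistant pair with $\gamma=k/(30\Delta)$.

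Given $n$, take $k=\lfloor n/C\rfloor$. For a sufficiently small constant $c>0$ and all large $n$,

$$2^{cn}\le\gamma2^{k/4}/n\qquad\text{and}\qquad cn^2\le\gamma k/6.$$

By part 1 of Lemma 1, $R^\sharp$ contains $y(2^{-k/4})$. It also contains $Q$. Every rational polytope $K$ between $R^\sharp$ and $R$ has integer hull $Q$, so part 2 of Lemma 1 shows that its rank is at least $cn^2$.

If we start from Lemma 6, every step of the construction of $G$ takes deterministic polynomial time. This gives (b).

Now suppose we start from Lemma 5. Give $a_i$ and $c_i$ the level $i$, and give $b_i$ the level $3L-i$. Each level has at most three variables, and each equation involves at most two consecutive levels. Extend the levels as follows.

- An equation of $\Sigma_I$ gets the level of its left side. So do the equations and the variable that replace it in the normal form. The root equation and its new variable get level $0$.
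- An agent or task of Section 3.2 gets the level of its variable or equation.
- A node created in Lemma 2 gets the level of the agent being split.

The agents of Section 3.2 have bounded degree, so each gives rise to a bounded number of splits. Every level therefore has a bounded number of nodes, and every edge of $G$ joins equal or consecutive levels. Ordering the nodes by level gives (a). $\square$

## 5. Future Directions

The following questions remain open.

- Can (a) and (b) of Theorem 1 hold for the same family? It would suffice to find a set $I$ as in Lemma 5 in deterministic polynomial time.
- How many variables $x_{pj}$ must be kept for the rank to be small? Keeping all of them gives rank at most one, while keeping none can give quadratic rank.
- Our bound concerns exactness for all task weights at once. How many rounds does $R^+$ need for the unweighted objective $\sum_jy_j$ of [1]?

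## References

[1] Melkonian, V. (2014) The Paired Assignment Problem. *Open Journal of Discrete Mathematics*, **4**, 44-54.

[2] Chvátal, V. (1973) Edmonds Polytopes and a Hierarchy of Combinatorial Problems. *Discrete Mathematics*, **4**, 305-337.

[3] Tong, P., Lawler, E.L. and Vazirani, V.V. (1984) Solving the Weighted Parity Problem for Gammoids by Reduction to Graphic Matching. In: *Progress in Combinatorial Optimization*, Academic Press, 363-374.

[4] Arulselvan, A., Cseh, Á., Groß, M., Manlove, D.F. and Matuschke, J. (2018) Matchings with Lower Quotas: Algorithms and Complexity. *Algorithmica*, **80**, 185-208.

[5] Edmonds, J. and Johnson, E.L. (1970) Matching: A Well-Solved Class of Integer Linear Programs. In: *Combinatorial Structures and Their Applications*, Gordon and Breach, 89-92.

[6] Schrijver, A. (2003) Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin.

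[7] Cunningham, W.H. and Green-Krótki, J. (1986) Dominants and Submissives of Matching Polyhedra. *Mathematical Programming*, **36**, 228-237.

[8] Bodur, M., Dash, S. and Günlük, O. (2017) Cutting Planes from Extended LP Formulations. *Mathematical Programming*, **161**, 159-192.

[9] Lee, J., Sviridenko, M. and Vondrák, J. (2013) Matroid Matching: The Power of Local Search. *SIAM Journal on Computing*, **42**, 357-379.

[10] Chvátal, V., Cook, W. and Hartmann, M. (1989) On Cutting-Plane Proofs in Combinatorial Optimization. *Linear Algebra and Its Applications*, **114/115**, 455-499.

[11] Eisenbrand, F. and Schulz, A.S. (2003) Bounds on the Chvátal Rank of Polytopes in the 0/1-Cube. *Combinatorica*, **23**, 245-261.

[12] Del Pia, A. (2026) A Quadratic Upper Bound on the Chvátal Rank of Polytopes in the 0/1-Cube. arXiv:2609.32210.

[13] Rothvoß, T. and Sanità, L. (2017) 0/1 Polytopes with Quadratic Chvátal Rank. *Operations Research*, **65**, 212-220.

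[14] Goldreich, O., Ron, D. and Sudan, M. (2000) Chinese Remaindering with Errors. *IEEE Transactions on Information Theory*, **46**, 1330-1338.

[15] Justesen, J. (1972) A Class of Constructive Asymptotically Good Algebraic Codes. *IEEE Transactions on Information Theory*, **18**, 652-656.

[16] Papadimitriou, C.H. and Yannakakis, M. (1991) Optimization, Approximation, and Complexity Classes. *Journal of Computer and System Sciences*, **43**, 425-440.

[17] Hoory, S., Linial, N. and Wigderson, A. (2006) Expander Graphs and Their Applications. *Bulletin of the American Mathematical Society*, **43**, 439-561.
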